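\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newtheorem{cl}{Claim}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Feedback game on periodic Eulerian graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsumoto and Nagao conjectured that the first player wins the feedback game on the $m\times n$ toroidal grid exactly when $\gcd(m,n)=1$.
We determine which rules can describe the winner on $n\times n$ tori when the square grid is replaced by an arbitrary doubly periodic Eulerian graph.
A set of integers $n$ occurs as the set of first-player wins if and only if it is decidable in alternating time $O(n^2)$, and the graph can always be taken plane and 4-regular.
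Hence the winner is EXPSPACE-complete to compute from the binary digits of $n$ for one fixed graph, and it is undecidable whether a given periodic graph obeys the gcd rule.
We do not settle the conjecture for the square grid itself.
We prove its analogue on the bipartite double cover for all $m,n\ge3$, and we prove the conjecture for two infinite families, which include every coprime pair with a side of length 4 or 6.
\end{abstract}

\section{Introduction}

Graphs in this paper may have loops and multiple edges, and they are undirected unless we call them mixed.
An {\em Eulerian} graph is one with no vertex of odd degree.
All games are played on finite graphs; infinite graphs appear only as covers.

In {\em edge geography}, two players take turns pushing a token along an unused edge, and a player with no move loses.
Schaefer~\cite{Sch} proved the directed game PSPACE-complete.
Fraenkel, Scheinerman and Ullman~\cite{FSU} proved the same for undirected planar graphs of maximum degree~3, and solved the bipartite case in polynomial time.
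Matsumoto and Nagao~\cite{MN} introduced the following variant, which we need only for Eulerian graphs.

\begin{df}[Feedback game]
A token is placed on a vertex $s$ of an Eulerian graph.
Alice and Bob, in this order, take turns pushing it along an unused edge.
The player who brings it back to $s$ wins.
\end{df}

They showed that this game is PSPACE-complete too, and then turned to symmetric boards.
Their tool is the {\em even kernel} of~\cite{FSU}: an independent set containing $s$ to which every other vertex sends an even number of edges.
Bob wins by always returning to such a set.
For the toroidal grid $Q(m,n)=C_m\,\square\,C_n$, they found an even kernel when $\gcd(m,n)>1$.
They conjectured that Alice wins when $\gcd(m,n)=1$ \cite[Conjecture~19]{MN}, and proved this for $\min\{m,n\}\le3$.
Similar divisibility rules hold for the feedback game on octahedral paths~\cite{HKM}, and for edge geography on grids and on bipartite stacked prisms~\cite{FSU,SV1,SV2}.

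All these boards repeat one pattern.
It is natural to ask whether such repetition always leads to a simple rule for the winner.

\begin{df}[Lattice]
A {\em lattice} is a locally finite graph $L$ with a distinguished vertex $s$ and a free action of $\Z^2$ having finitely many vertex orbits.
It is {\em plane} if it is drawn in the plane without crossings so that $\Z^2$ acts by translations.
The quotient of $L$ by $m\Z\times n\Z$ is denoted by $L(m,n)$.
If $L$ is Eulerian, its {\em winning set} is
\[
W(L)=\{n\ge1:\text{Alice wins the feedback game on }L(n,n)\}.
\]
\end{df}

Our main result describes all winning sets (Theorem~\ref{main}).
They are exactly the sets decidable in alternating time $O(n^2)$, and each is realized by a 4-regular plane lattice.
Thus boards which, like $Q(m,n)$, are 4-regular, embedded in the torus and invariant under translations can make Alice win exactly for prime $n$, or for an EXPSPACE-complete set of $n$.
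Moreover, no algorithm decides whether a given 4-regular plane lattice obeys the rule conjectured for $Q(m,n)$ (Corollary~\ref{cors}).

Our lattices have many vertex orbits, so these results do not decide the conjecture, and we obtain only partial results on it.
For all $m,n\ge3$, we show that Alice can force the trail on $Q(m,n)$ to contain an odd cycle if and only if $\gcd(m,n)=1$ (Theorem~\ref{cover}).
This is weaker than winning.
We show that she wins if $n$ is even and $m\equiv\pm1\pmod n$, and if $m$ is odd and $n\equiv2\pmod m$ (Theorems~\ref{even} and~\ref{odd}).
As far as we know, these are the first families of coprime pairs with both sides unbounded for which the winner is known.

In the hardness results for geography cited above, the instance is encoded in the graph.
Here the pattern is fixed and the only input is its number of repetitions.
The closest earlier results concern tilings.
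Chlebus~\cite{Chl} related tiling games to alternating computation, Gottesman and Irani~\cite{GI} proved hardness for a fixed tile set with only the size as input, and Jeandel and Vanier~\cite{JV} characterized sets of periods by complexity classes.
The last result is the model for Theorem~\ref{main}.
Undecidability for translation-invariant heap games appears in~\cite{Fink,LW}.

The paper is arranged as follows.
Section~\ref{sec_complexity} proves the characterization.
Section~\ref{sec_kernel} adapts even kernels to Alice, and Section~\ref{sec_torus} applies them to toroidal grids.

\section{Complexity of the game on lattices}\label{sec_complexity}

We regard an alternating Turing machine~\cite{CKS} as a game.
Each state is owned by Alice or by Bob.
The owner of the current state chooses an applicable transition, and loses if there is none.
The input is accepted if Alice wins.

\begin{thm}\label{main}
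For a set $S$ of positive integers, the following are equivalent.
\begin{itemize}
\item[(a)] $S=W(L)$ for some Eulerian lattice $L$.
\item[(b)] $S=W(L)$ for some connected $4$-regular plane lattice $L$.
\item[(c)] Some multitape alternating Turing machine, given $n$ in binary, always stops within $O(n^2)$ steps, and accepts if and only if $n\in S$.
\end{itemize}
\end{thm}

The proof uses three lemmas.
The first allows us to work with arcs, crossings and odd degrees.

A {\em mixed} graph has both undirected edges and arcs.
In edge geography on it, an arc may be used only forwards.
Degrees count both edges and arcs.
A {\em flag} is an undirected edge $ab$ with the following surroundings.
Its {\em tail} $a$ meets one incoming arc and nothing else.
Its {\em head} $b$ meets one outgoing arc, the {\em exit}, at most one incoming arc, the {\em probe}, and nothing else.
A flag stores a bit which can be read in the following way.
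\begin{itemize}
\item[(F)] Suppose that the token arrives at $b$ through the probe, and that the flag and its exit are both used or both unused.
Then the player to move wins if and only if the flag is unused.
\end{itemize}
Indeed, if the flag is unused, the move to $a$ leaves the opponent without a move.
If it is used, there is no move from $b$.

\begin{lem}\label{gadgets}
Let $D$ be a connected mixed lattice of maximum degree at most~$3$, in which $s$ has degree~$1$ and the undirected edges form a matching.
One can construct a connected $4$-regular plane lattice $L$ such that, for all $m,n$, the feedback game on $L(m,n)$ has the same winner as edge geography on $D(m,n)$.
\end{lem}
\begin{proof}
We modify $D$ periodically in four steps, and check each time that the winner can adapt his or her strategy.
In the first three steps the game is edge geography.
Note that an edge may be replaced by a path of odd length, and an arc by a directed path of odd length.

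\medskip\noindent
{\em Step 1: crossings.}
Draw $D$ periodically, with the undirected edges as short segments that nothing crosses.
After subdividing, we may assume that every arc has at most one crossing.
The crossing gadget of Lichtenstein and Sipser~\cite{LS} is meant for two arcs of which only one is ever used.
We need one that can be passed twice.

Replace crossing arcs $u_1v_1$ and $u_2v_2$ by the two routes
\begin{align*}
&u_1\to A_1\to z\to\bullet\to f_1\to\{g_1,g_1'\}\to h_1\to B_1\to\bullet\to v_1,\\
&u_2\to A_2\to z\to B_2\to\bullet\to f_2\to\{g_2,g_2'\}\to h_2\to\bullet\to v_2,
\end{align*}
which share the vertex $z$.
Here $A_i$ and $B_i$ are flags, passed from tail to head, and each $\bullet$ is a new vertex.
Each route takes 11 moves.
Add an arc from $g_i'$ to the head of $A_{3-i}$, and a directed path of length~2 from $g_i$ to the head of $B_{3-i}$.
Figure~\ref{cross} shows that the result is plane.

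\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.75,>=stealth,
 v/.style={circle,fill,inner sep=1.3pt}]
\foreach \nm/\x/\y in {z/0/0,ua/-3/0,la/-2/0,lb/-1/0,ub/0/-3,da/0/-2,db/0/-1,
 ra/1/0,fa/2/0,ga/3/0.5,gb/3/-0.5,ha/4/0,rb/5/0,rc/6/0,rd/7/0,va/8/0,
 ta/0/1,tb/0/2,tc/0/3,fb/0/4,gc/0.5/5,gd/-0.5/5,hb/0/6,td/0/7,vb/0/8,
 pa/1.5/1.25,pb/3.25/2.5}
 {\node[v] (\nm) at (\x,\y) {};}
\foreach \p/\q in {ua/la,lb/z,ub/da,db/z,z/ra,ra/fa,fa/ga,fa/gb,ga/ha,gb/ha,
 ha/rb,rc/rd,rd/va,z/ta,tb/tc,tc/fb,fb/gc,fb/gd,gc/hb,gd/hb,hb/td,td/vb,
 gb/db,gd/lb,ga/pa,pa/tb,gc/pb,pb/rc}
 {\draw[->] (\p)--(\q);}
\foreach \p/\q in {la/lb,da/db,rb/rc,ta/tb}
 {\draw[line width=2pt] (\p)--(\q);}
\node[left] at (ua) {$u_1$}; \node[right] at (va) {$v_1$};
\node[right] at (ub) {$u_2$}; \node[right] at (vb) {$v_2$};
\node[below left] at (z) {$z$};
\node[below] at (-1.5,0) {$A_1$}; \node[left] at (0,-1.5) {$A_2$};
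\node[below] at (5.5,0) {$B_1$}; \node[right] at (0,1.15) {$B_2$};
\node[above] at (1.8,0) {$f_1$}; \node[above] at (ga) {$g_1$};
\node[below] at (gb) {$g_1'$}; \node[below] at (4.2,0) {$h_1$};
\node[right] at (0,3.8) {$f_2$}; \node[above right] at (gc) {$g_2$};
\node[left] at (gd) {$g_2'$}; \node[left] at (hb) {$h_2$};
\end{tikzpicture}
\caption{The crossing gadget; flags are bold}
\label{cross}
\end{figure}

The player who leaves $z$ along route $i$ is also the one who moves at $f_i$.
Read the move to $g_i'$ as the assertion that $A_{3-i}$ is unused, and the move to $g_i$ as the assertion that $B_{3-i}$ is used.
The opponent may dispute the assertion by moving towards the probe.
By (F), the opponent then wins if and only if the assertion is false.

Suppose that the token reaches $z$ from $A_i$, and that the other route has been passed either completely or not at all.
Then one of the assertions at $f_i$ is true.
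Both assertions at $f_{3-i}$ are false, since $A_i$ is used and $B_i$ is not.
So the winner can follow the old strategy by never changing routes, making only true assertions, and disputing exactly the false ones.

\medskip\noindent
{\em Step 2: arcs.}
We use the following stealing argument.
Suppose that a player can force either of two outcomes which have the same token position and the same reachable unused edges, but different players to move.
Then that player wins, since one of the two outcomes is favorable.

Replace each arc $uv$ by the pseudo-arc of~\cite{FSU}: a cycle $p_1p_2p_3p_4p_5$ with the chord $p_3p_5$ and the edges $up_1$ and $p_4v$.
We recall why it works.
Let $X$ be the player who enters it and $Y$ the other player.

If $X$ enters from $u$, either player can insist on the five moves $up_1p_2p_3p_4v$.
If $Y$ plays $p_1p_5$, then $X$ plays $p_5p_3$ and wins with the next move, at $p_1$ or $p_5$.
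A deviation along $p_3p_5$ or $p_4p_5$ loses to $p_5p_1$.

If $X$ enters from $v$, then $Y$ can insist on either $vp_4p_3p_2p_1u$ or $vp_4p_5p_1u$, since every deviation of $X$ loses to a move to $p_4$.
These paths have lengths 5 and 4, and both cut off the rest of the gadget.
Hence $Y$ wins by stealing.

\medskip\noindent
{\em Step 3: odd degrees.}
A {\em trap} between vertices $u$ and $v$ consists of a path $uw_1w_2v$ and two more vertices $w_3,w_4$, each joined to $w_1$ and $w_2$.
Suppose that $X$ enters it, by symmetry from $u$.
Then $Y$ can force either
\[
uw_1w_3w_2v\qquad\text{or}\qquad uw_1w_3w_2w_1w_4w_2v,
\]
and wins by stealing.
Thus adding traps does not change the winner.

The present lattice has maximum degree at most~4.
It has an even number of orbits of vertices of odd degree, by the handshaking lemma in its quotient by $\Z^2$.
Pair these orbits, join representatives of each pair by a curve, and take all translates of the curves.
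Choose the curves in general position.
Put a new vertex at every crossing.
Whenever the crossing lies on an edge, subdivide that edge once more, so that it becomes a path of odd length.
Finally, replace every piece of a curve between consecutive vertices by a trap.

The lattice is plane, all its degrees are 2 or 4, and $s$ has degree~2.
On its quotients a player is without a move exactly when the token has returned to $s$.
So edge geography is now the same as the feedback game.

\medskip\noindent
{\em Step 4: regularity.}
At each vertex $r$ of degree~2, attach a cycle $c_1c_2c_3c_4c_5$ by the edges $rc_1$ and $rc_5$.
Add a vertex $d$ inside the cycle joined to $c_1,\dots,c_4$, and a vertex $d'$ outside it joined to $c_2,\dots,c_5$.
The lattice is now plane and 4-regular.
Every $c_i$ has exactly two neighbors in the independent set $\{r,d,d'\}$.
If the opponent enters the attachment, the winner keeps moving to this set until the token is back on $r$.
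If $r=s$, this wins.
Otherwise the attachment is cut off and the opponent is again to move at $r$.

All four steps preserve connectedness.
\end{proof}

Next we make a lattice compute.
A {\em torus machine} is an alternating Turing machine with one head, whose tape is $\Z_m\times\Z_n$.
The tape is initially blank, and every transition moves the head to an adjacent cell.
The machine is {\em $k$-bounded} on this tape if no play makes more than $k$ steps at any one cell.
The proof of the next lemma uses Schaefer's idea~\cite{Sch} of letting a player challenge a choice by returning to an earlier part of the trail.

\begin{lem}\label{machine}
From a torus machine $T$ and an integer $k\ge1$, one can construct a connected $4$-regular plane lattice $L$ with the following property.
Whenever $T$ is $k$-bounded on $\Z_m\times\Z_n$, its winner on this tape is the winner of the feedback game on $L(m,n)$.
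\end{lem}
\begin{proof}
We construct a mixed lattice for Lemma~\ref{gadgets}.
For every cell $c\in\Z^2$, every $j\in\{1,\dots,k\}$ and every transition $\tau$, take a flag $F(c,j,\tau)$.
Passing it will mean that the $j$th step made at $c$ is $\tau$.
For the moment we allow several arcs into its tail and its head.

Each flag has its own {\em choice vertex}, labeled by the cell and state that result from performing $\tau$ at $c$.
Every cell also has an initial choice vertex, labeled by that cell and the initial state.

Let $x$ be a choice vertex with label $(c,\sigma)$.
Call $F(c,j,\tau)$ {\em legal} at $x$ if $\tau$ starts in state $\sigma$, exactly $j-1$ flags of $c$ are used, and $\tau$ reads the symbol written by the used flag with index $j-1$ (the blank if $j=1$).
This is a Boolean function of the finitely many variables ``$F'$ is unused'', where $F'$ is a flag of $c$.
Write it as a formula of NAND gates with at most two inputs.

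For each flag $F$ of $c$, add a new vertex $y$, the arc $xy$, and an arc from $y$ to the tail of $F$.
Add also an arc from $y$ to the output of a new copy of the formula for $F$.
In this copy each gate is a vertex with arcs to its inputs, and each variable is the head of the corresponding flag.
A position is won for the player to move exactly when not all positions reached from it are so.
By (F), the player to move at the output therefore wins exactly when $F$ is legal at $x$.

Join the head of each flag to its choice vertex by a directed path of length 1 or 2.
Choose the length so that, if the owner of the old state of $\tau$ selects the flag, then the owner of the new state moves at the choice vertex.
Similarly, join a new vertex to each initial choice vertex by a directed path of length 1 or 2, so that the owner of the initial state moves there if Alice starts the path.
Let $s$ be this new vertex in the cell $(0,0)$.

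The winner of $T$ now wins edge geography on the quotient as follows.
At his or her own choice vertices, the winner selects the legal flag prescribed by a winning strategy for $T$.
This flag exists because $T$ is $k$-bounded, and the opponent loses by entering its formula.
When the opponent selects a flag, the winner proceeds to it if it is legal, and otherwise wins by entering its formula.

In these plays no flag is passed twice and at most one is probed.
So we may merge the arcs into each tail and each head by binary trees, with paths of odd length in place of arcs.
We may also replace the arcs leaving a choice vertex by a binary tree, with branchings at even depths and leaves at odd depths.
No tree is entered twice in the plays above, so the strategy still wins.
The maximum degree is now at most~3.
After adding unreachable transitions to $T$, we may assume that it has a horizontal and a vertical move, and then the lattice is connected.
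Lemma~\ref{gadgets} completes the proof.
\end{proof}

A bounded torus machine has room to record $O(n^2)$ steps, but it cannot keep returning to the same place.
The third lemma shows that alternation makes up for this.

\begin{lem}\label{simulation}
Suppose that $S$ satisfies condition~(c) of Theorem~\ref{main}.
Then there are a torus machine $T$ and a constant $k$ such that, for every $n$, the machine $T$ is $k$-bounded on $\Z_n\times\Z_n$, and Alice wins it on this tape if and only if $n\in S$.
\end{lem}
\begin{proof}
The machine first marks its initial cell, and then marks the row and the column of that cell by walking around the torus.
From then on it can treat the tape as an $n\times n$ square with a visible boundary.
A {\em sweep} visits the cells row by row and inspects a bounded neighborhood of each.
We shall use a bounded number of sweeps, each writing on a new track, so that $T$ is $k$-bounded for some $k$.

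Suppose that a bounded number of rows are marked.
One sweep copies them along the columns to different tracks of the bottom row.
Another sweep runs a one-dimensional cellular automaton on that row for $O(n)$ steps, with a constant number of steps per row.
In $O(n)$ steps such an automaton can count the occurrences of a given symbol: it shifts them to the left into a binary counter whose carries advance one place per step.
In particular it can find $n$.
It can then run any fixed polynomial-time algorithm on a bounded number of $O(\log n)$-bit integers, since every power of $\log n$ is $O(n)$.
We call this procedure a {\em row computation}.

Let $M$ be the machine in~(c), and choose a large constant $C$ such that $M$ makes fewer than $Cn^2$ steps.
Divide each cell into $C$ {\em slots}, and order all slots row by row.
In one sweep the players write transitions of $M$ into successive slots.
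Each transition starts in the state reached by the preceding one (the first in the initial state), and is chosen by the owner of that state.
The machine $T$ does not check the symbols that the transition claims to read.
Instead, the opponent may object immediately after it is written.
If the slots run out, the winner is declared arbitrarily.

It suffices to settle an objection by a game which the author of the last transition wins if and only if that transition reads the correct symbols.
Then the winner of $M$ wins $T$ by following a winning strategy and objecting to the first incorrect transition.

Consider properties of the written sequence and of a bounded number of marked slots.
Call a property {\em testable} if some game with a bounded number of further sweeps is won by Alice exactly when it holds.
Testable properties are closed under negation, by exchanging the players.
They are closed under conjunction, disjunction and quantification over slots, by letting the appropriate player choose.
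The order of two marked slots and the content of a marked slot are testable.

Let $h_i(t)$ be the sum of the movements of the $i$th head of $M$ in the slots before $t$.

\begin{cl}
For marked slots $t,t'$, every polynomial-time predicate of the binary integers $n$, $h_i(t)$ and $h_i(t')$ is testable.
\end{cl}
\begin{proof}
Alice writes a bit in every slot.
Read the first $\lceil\log_2(Cn^2)\rceil+2$ bits of row $y$ as a signed integer $z_y$; they fit into the row because $C$ is large.
She asserts that $z_y$ is the value of $h_i$ at the first slot of that row.

Bob may dispute one row $y$.
A row computation then checks that $z_y=0$ if $y=0$, and otherwise that $z_y-z_{y-1}$ is the sum of the movements of the $i$th head in row $y-1$.
Alice wins if and only if the check succeeds.
Thus Bob has a winning dispute exactly when some assertion is false.

If he disputes nothing, a row computation on the rows of $t$ and $t'$ obtains $h_i(t)$ and $h_i(t')$ from the asserted values, and evaluates the predicate.
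\end{proof}

The transition in slot $t$ is correct exactly when, for each $i$, one of the following holds.
\begin{itemize}
\item The symbol it reads on tape $i$ was written by the last $t'<t$ with $h_i(t')=h_i(t)$.
\item There is no such $t'$, and the symbol is the initial content of position $h_i(t)$ of tape $i$.
\end{itemize}
The initial content is a blank or a binary digit of $n$.
So correctness is testable by the claim and the closure properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{machine} and~\ref{simulation} show that (c) implies (b), and clearly (b) implies (a).

Assume (a).
The directed edges of $L$ fall into finitely many orbits, so a walk from $s$ is a word over a finite alphabet.
An alternating machine lets the players write such a word, one letter per turn, and keeps the orbit of the current vertex in its state.
After each letter, the opponent may mark an earlier letter and assert that the two moves use the same edge of $L(n,n)$.
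If the opponent declines, the mover may assert that the token is on $s$.
An assertion ends the game, and its author wins if and only if it is true.
The machine stops, with an arbitrary result, if $|E(L(n,n))|=O(n^2)$ turns pass without an assertion.

To check an assertion, it is enough to know modulo $n$ the displacement along one subword.
The machine counts each letter of that subword with a binary counter, which takes $O(n^2)$ steps in total, and then does arithmetic on $O(\log n)$ bits.
The winner of the feedback game wins this game by following a winning strategy and making a true assertion as soon as possible.
This proves (c).
\end{proof}

In the last part of the following corollary, a lattice is given by its finite quotient $L(1,1)$ together with the displacement of each edge.

\begin{cor}\label{cors}
The following hold for connected $4$-regular plane lattices.
\begin{itemize}
\item[(i)] Every set of positive integers whose binary encoding is in {\rm PSPACE} is the winning set of such a lattice.
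\item[(ii)] For one fixed such lattice $L$, deciding the winner on $L(n,n)$ from $n$ in binary is {\rm EXPSPACE}-complete.
\item[(iii)] It is undecidable whether a given such lattice $L$ has the property that, for all $m,n\ge2$, Alice wins on $L(m,n)$ if and only if $\gcd(m,n)=1$.
\end{itemize}
\end{cor}
\begin{proof}
Alternating polynomial time equals PSPACE, and alternating exponential time equals EXPSPACE~\cite{CKS}.
The first equality gives (i).
By the second and padding, some EXPSPACE-complete language is decidable in alternating time $O(2^\ell)$ on binary inputs of length $\ell$.
Prefixing the digit 1 turns it into a set satisfying~(c), which gives (ii).

For (iii), let $M$ be a deterministic Turing machine with one semi-infinite tape.
Consider the following bounded torus machine.
It marks the multiples of $(1,1)$ by walking diagonally until it returns to the origin.
The cell $(1,0)$ gets marked if and only if $\gcd(m,n)=1$.
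It then marks the boundary of an $m\times n$ rectangle, and writes the computation of $M$ on the empty input, one configuration per row, until $M$ halts or there is no more room.
It declares Alice the winner if and only if $\gcd(m,n)=1$ and $M$ has not halted.
The lattice given by Lemma~\ref{machine} has the stated property exactly when $M$ never halts.
\end{proof}

\noindent
{\bf Remark.}
By (i), there is a 4-regular plane lattice on whose $n\times n$ torus Bob wins exactly when $n$ is prime.
None of these wins comes from an even kernel, since an even kernel of $L(n,n)$ would lift to $L(4n,4n)$.

\section{Even kernels for Alice}\label{sec_kernel}

We now return to the square grid.
The next lemma is the even kernel argument of~\cite{FSU}, applied for Alice as in~\cite{HKM} and in the appendix of~\cite{MN}.

\begin{lem}\label{kernel}
Suppose that Alice has just moved the token into a set $B$ with $s\notin B$.
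Suppose that the following hold in the graph of unused edges.
\begin{enumerate}
\item $B\cup\{s\}$ is independent.
\item Every vertex with an odd number of edges to $B$ is adjacent to $s$.
\end{enumerate}
Then Alice wins the feedback game.
\end{lem}
\begin{proof}
Bob must move to a vertex $v\notin B\cup\{s\}$.
If an unused edge joins $v$ to $s$, Alice takes it.
Otherwise $v$ had an even number of unused edges to $B$, so she can return to $B$.
Both conditions then hold again.
\end{proof}

Let $m,n\ge3$.
Let $\Gamma$ be the graph on $\{(p,q)\in\Z^2:p\equiv q\pmod2\}$ in which two points are adjacent if they differ by $(\pm1,\pm1)$.
A point is {\em even} or {\em odd} according to the parity of its coordinates.
In the coordinates $x=(p+q)/2$ and $y=(p-q)/2$, this is the usual square grid.
Hence $Q(m,n)=\Gamma/\Lambda$, where
\[
\Lambda=\Z(m,m)+\Z(n,-n)=\{(p,q):2m\mid p+q,\ 2n\mid p-q\}.
\]
We take $s$ to be the image of the origin.
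Note that $\Lambda$ is invariant under exchanging $p$ and $q$.

A {\em box} is a rectangle $[p_1,p_2]\times[q_1,q_2]$ of positive area whose corners are even points.
An even point has four odd neighbors in a box if it lies in the interior, one if it is a corner, two if it lies elsewhere on the boundary, and none if it lies outside.
Therefore:
\begin{itemize}
\item[(P)] The points with an odd number of odd neighbors in a box are exactly its four corners.
\end{itemize}
Regions of this shape are used to build even kernels of bipartite boards in~\cite{SV1,SV2}.
On a torus that is not bipartite, we must also keep the image of such a region from overlapping itself.

\section{Toroidal grid graphs}\label{sec_torus}

We first treat a board on which overlaps do no harm.
The bipartite double cover of $Q(m,n)$ has vertices $(v,i)$ with $i\in\Z_2$, where $(u,i)$ and $(v,i+1)$ are adjacent whenever $u$ and $v$ are.
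Let $\widehat Q(m,n)$ be the Eulerian graph obtained from it by identifying $(s,0)$ and $(s,1)$ into one starting vertex.

\begin{thm}\label{cover}
For $m,n\ge3$, the following are equivalent.
\begin{itemize}
\item[(a)] $\gcd(m,n)=1$.
\item[(b)] Alice wins the feedback game on $\widehat Q(m,n)$.
\item[(c)] In the feedback game on $Q(m,n)$, Alice can force the used edges to contain an odd cycle.
\end{itemize}
\end{thm}
\begin{proof}
Assume (a), and by symmetry let $m$ be odd.
The double cover is $\Gamma/\Lambda_0$, where $\Lambda_0$ consists of the even points of $\Lambda$.
The odd points of $\Lambda$ map to $(s,1)$.
Let $t$ be the least positive multiple of $2n$ with $t\equiv\pm1\pmod m$.
It exists, and $t<2mn$, because $\gcd(2n,m)=1$.
Put $R=[0,t]^2$, and let $B$ be the set of odd vertices of $\Gamma/\Lambda_0$ with an odd number of preimages in $R$.

The corners $(t,0)$ and $(0,t)$ have the same image.
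The corner $(t,t)$ is adjacent to an odd point of $\Lambda$.
By (P), a vertex with an odd number of neighbors in $B$ is therefore either $(s,0)$ or a neighbor of $(s,1)$.

We claim that the origin is the only point of $\Lambda_0$ on the boundary of $R$.
If $(p,0)\in\Lambda$, then $2mn$ divides $p$.
If $(t,q)\in\Lambda$ with $0\le q\le t$, then $2n\mid q$ and $q\equiv-t\equiv\mp1\pmod m$.
The minimality of $t$ gives $q=t$, so $m\mid2t$, which is impossible.
The other two sides are symmetric.

A point of $\Lambda_0$ in the interior of $R$ has all four neighbors in $R$, while the origin has only $(1,1)$ there.
Hence, among the four neighbors of $(s,0)$, the set $B$ contains either just the image of $(1,1)$ or just the other three.
In the second case replace $B$ by its complement among the odd vertices.
This changes no parities, as all degrees are~4.
Finally, delete $(s,1)$ from $B$ if it is present, which changes parities only at neighbors of $(s,1)$.
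Alice moves to the image of $(1,1)$ and wins on $\widehat Q(m,n)$ by Lemma~\ref{kernel}.
This proves (b).

Assume (b).
Alice lifts the play on $Q(m,n)$ to the double cover, and follows the winning strategy there; by symmetry it may be taken to start from $(s,0)$.
Bob's moves lift to legal moves.
If her strategy calls for an edge whose image is already used, then the other lift of that edge has been used.
The current vertex of $Q(m,n)$ has then been visited at times of both parities, so the trail contains an odd cycle.
If this never happens, she wins, and the whole trail is closed and of odd length.
This proves (c).

Finally, if $\gcd(m,n)=c>1$, then $\{(x,y):x\equiv y\pmod c\}$ is an even kernel \cite[Theorem~15]{MN}.
When Bob always returns to it, every used edge has exactly one end in it, so (c) fails.
\end{proof}

In the following two families, Alice can avoid overlaps and win on $Q(m,n)$ itself.

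\begin{thm}\label{even}
Let $m,n\ge3$.
If $n$ is even and $m\equiv\pm1\pmod n$, then Alice wins the feedback game on $Q(m,n)$.
\end{thm}
\begin{proof}
Write $m=kn\pm1$.
Take all odd points of the boxes $[jn,(j+1)n]^2$ with $0\le j<k$, omitting the point $(m,m)$ if $m=kn-1$.
Let $B$ be their image in $Q(m,n)$.
In the coordinates $(x,y)$, these points satisfy $1\le x\le m-1$ and $|y|<n/2$, and $x+y$ is odd.
Since $n$ is even, their images are distinct and pairwise nonadjacent.
As $m-1$ is even, the only one adjacent to $s$ is the image of $(p,q)=(1,1)$.
Alice moves there, and the first condition of Lemma~\ref{kernel} holds.

We check the second condition using (P).
The corners $((j+1)n,jn)$ and $(jn,(j+1)n)$ have the same image, and each $(jn,jn)$ with $0<j<k$ is a corner of two boxes.
The corner at the origin is accounted for by Alice's move.
Only $(kn,kn)$ remains.
If $m=kn+1$, its image is joined to $s$ by an unused edge.
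If $m=kn-1$, then omitting $(m,m)$ replaces this corner by the other three neighbors of $(m,m)$, whose images are joined to $s$ by unused edges.
\end{proof}

\begin{thm}\label{odd}
Let $m,n\ge3$.
If $m$ is odd and $n\equiv2\pmod m$, then Alice wins the feedback game on $Q(m,n)$.
\end{thm}
\begin{proof}
We have $n\ge m+2$.
Put $u=2n-2$ and
\[
f=(u,-2)=(n,-n)+\tfrac{n-2}{m}(m,m).
\]
Then $f$ and $(m,m)$ generate $\Lambda$.

\begin{cl}\label{short}
The only points $(p,q)\in\Lambda$ with $0\le p\le u+m-1$ and $|q|\le m-1$ are $0$ and $f$.
\end{cl}
\begin{proof}
Write $(p,q)=a(m,m)+bf$.
Then $p-q=2nb$ lies strictly between $-2n$ and $4n$, so $b\in\{0,1\}$.
If $b=0$, the bound on $q$ gives $a=0$.
If $b=1$, the bound on $p$ gives $a\le0$ and the bound on $q$ gives $a\ge0$.
\end{proof}

By the claim, the points of $[0,m-1]^2$ have distinct images.
At first Alice always moves by $(1,1)$.
Each round then displaces the token by $(2,0)$, $(0,2)$ or $(2,2)$.
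So her moves are legal and the game continues until Bob reaches a point with a coordinate equal to $m-1$.
By symmetry let this point be $(m-1,h)$, where $h$ is even.
If $h=m-1$, Alice moves to $(m,m)$ and wins.
Assume that $h\le m-3$.
All edges used so far lie in $U=[0,m-1]\times[0,h+1]$.

Alice moves to $(m,h+1)$.
Choose $k\ge1$ with $h+4k\in\{m-1,m+1\}$, and let $B$ be the image of the odd points of the boxes
\[
R_j=[m-1,m-1+u]\times[h+4j,h+4j+2]\qquad(0\le j<k).
\]
These boxes lie in $R=[m-1,m-1+u]\times[0,m-1]$.
Claim~\ref{short} has three consequences.
\begin{itemize}
\item $R$ contains no point of $\Lambda$.
Hence no vertex of $B$ equals $s$ or is adjacent to it.
\item Distinct edges in $R$ have distinct images.
Hence the odd points of $R$ have distinct images, and $B$ is independent, because an edge within $B$ would have two preimages in $R$.
\item An edge in $R$ has the same image as an edge in $U$ only if they differ by $f$.
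Since $R_j-f$ lies in the half-plane $q\ge h+2$, the only used edge at $B$ is Alice's last move.
\end{itemize}

It remains to pair the corners.
The lower left corner of $R_0$ is accounted for by Alice's last move.
Subtracting $f$ sends the lower right corner of $R_j$ to its upper left corner.
It sends the upper right corner of $R_j$ to $(m-1,h+4j+4)$, which is the lower left corner of $R_{j+1}$ if $j<k-1$.
The one unpaired corner thus has the same image as $(m-1,m\pm1)$, and this image is joined to $s$ by an unused edge.
Alice wins by (P) and Lemma~\ref{kernel}.
\end{proof}

\begin{cor}
Let $m,n\ge3$.
If $m$ or $n$ belongs to $\{4,6\}$, or if $|m-n|\le2$, then Alice wins the feedback game on $Q(m,n)$ if and only if $\gcd(m,n)=1$.
\end{cor}
\begin{proof}
Bob has an even kernel if $\gcd(m,n)>1$.
The only units modulo 4 and modulo 6 are $\pm1$, so Theorem~\ref{even} covers the coprime pairs with such a side.
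It also covers $|m-n|=1$.
A coprime pair with $|m-n|=2$ consists of odd numbers and is covered by Theorem~\ref{odd}.
\end{proof}

The smallest coprime pair covered neither here nor in~\cite{MN} is $(5,8)$.
By Theorem~\ref{cover}, the conjecture of Matsumoto and Nagao is equivalent to a positive answer to the following question, with which we close.

\begin{prob}
Do the feedback games on $Q(m,n)$ and $\widehat Q(m,n)$ have the same winner for all $m,n\ge3$?
\end{prob}

\end{document}
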